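# Optimal rates of convergence for mixtures of finitely smooth kernels, uniformly in the number of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the optimal rate for estimating a mixing distribution on $[0,1]^d$ in the $L_1$ (Wasserstein) metric depends jointly on the sample size $n$ and the bound $m$ on the number of components. The family is assumed to have a finite order of smoothness $s>0$, defined by two Sobolev-type conditions. For $s>1$ and all $m$ above a fixed threshold, the minimax risk is of order $\min\{(m^2/n)^{1/(2s)},\,n^{-1/(2s+2d)}\}$, with constants free of $m$ and $n$. Matching bounds are also found for $s<1$, and for $s=1$, where an iterated logarithm appears. For Laplace mixtures the rate is $\min\{(m^2/n)^{1/3},n^{-1/5}\}$ for every $m\ge2$. When $s\ne1$, one minimum distance estimator attains the rate without knowing $m$. When $s>1$ and one of the conditions holds in a uniform version, the same estimator is locally optimal at every mixing distribution, finite or not.

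*Key words and phrases.* Adaptation, deconvolution, minimum distance, mixing distribution, rate of convergence.

## 1. Introduction

Let $\Theta=[0,1]^d$, and let $f(x,\theta)$, $\theta\in\Theta$, be known densities relative to a measure $\mu$. Write $\mathscr G_m$ for the probability measures on $\Theta$ with at most $m$ support points, and $\mathscr G_\infty$ for all probability measures on $\Theta$. We observe $n$ independent variables with density

$$f(x,G)=\int f(x,\theta)\,dG(\theta).\tag{1.1}$$

The loss is

$$W(G,G')=\sup\Big\{\int\psi\,d(G-G'):\ \psi\text{ is 1-Lipschitz}\Big\},\tag{1.2}$$

where distances in $\Theta$ are taken in the maximum norm. For $d=1$ this is the $L_1$ distance between distribution functions used by Chen (1995). The minimax risk is

$$R_n(m)=\inf_{\hat G}\sup_{G\in\mathscr G_m}E_GW(\hat G,G).$$

We study families with a finite order of smoothness $s>0$, by which we mean that Conditions L and U below hold. For a location family this asks, apart from boundedness and tail conditions, that the characteristic function decay like $|t|^{-s-d/2}$. Put $\bar m=\min\{m,n^{d/(2s+2d)}\}$ and

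$$\rho(m,n)=\begin{cases}\bar m^{\,1-(1-s)/d}\,n^{-1/2},&s<1,\\[2pt] \bar m\,n^{-1/2}\big[\log\{2+\log(n/\bar m^{2+2/d})\}\big]^{1/2},&s=1,\\[2pt] (\bar m^2/n)^{1/(2s)},&s>1.\end{cases}$$

Our main result is that, for an explicit threshold $m_1$,

$$c\,\rho(m,n)\le R_n(m)\le C\rho(m,n)\qquad\text{for all }n\ge1,\ m_1\le m\le\infty.\tag{1.3}$$

Throughout, $c$ and $C$ are positive constants depending only on the family. For $s\neq1$ the upper bound is attained by an estimator that does not use $m$.

For $s>1$ we also obtain a local rate,

$$\Phi_n(G)=\inf_Q\Big\{W(G,Q)+n^{-1/(2s)}\sum_iq_i^{1-1/s}\Big\},\tag{1.4}$$

where $Q=\sum_iq_i\delta_{z_i}$ ranges over the finitely supported mixing distributions. The same estimator has risk at most $C\Phi_n(G)$ at every $G$. Under a uniform version of Condition L, no estimator improves on this by more than a constant factor throughout the ball of radius $\Phi_n(G)$ around $G$.

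Chen (1995) stated that the optimal rate for $d=1$ is $n^{-1/4}$, whatever the bound $m\ge 2$. Heinrich and Kahn (2018) found an error in the upper bound. They proved that the rate is $n^{-1/(4m-2)}$ for fixed $m$ when the distribution functions have $2m$ derivatives in $\theta$ and are strongly identifiable to that order. For normal mixtures, Wu and Yang (2020) also bound the dependence on $m$, and Doss, Wu, Yang and Zhou (2023) find the dependence on the dimension. Wei, Nguyen and Mukherjee (2023) obtain the exponent $1/(4m-2)$ for general minimum distance estimators; see the survey of Nguyen and Wei (2026). Recent refinements for smooth kernels concern separation (Nguyen, Le, Rinaldo and Ho, 2026) and the adaptivity of nonparametric maximum likelihood (Zhang and Volgushev, 2026). The case $m=\infty$ is the deconvolution problem of Fan (1991). Its rate in $W$ for ordinary smooth errors on the line, $n^{-1/(2s+2)}$ in our notation, is due to Dedecker, Fischer and Michel (2015). See Rousseau and Scricciolo (2024) for multivariate results.

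A kernel of finite smoothness meets the differentiability assumption of Heinrich and Kahn for at most finitely many $m$. For Laplace mixtures with $m\geq2$, the best uniform bound given by the works above is the deconvolution rate $n^{-1/5}$. Formula (1.3) gives the exact order $\min\{(m^2/n)^{1/3},n^{-1/5}\}$. Thus the knowledge of $m$ is useful until $m$ reaches the order $n^{1/5}$, and we know the size of the gain over the whole range. Infinitely smooth kernels such as the normal fall outside our upper bounds, and we do not determine the rate for $m<m_1$.

Section 2 contains the lower bounds. Section 3 constructs estimators that attain them. Section 4 verifies the conditions for several standard families. The three lemmas are proved in the Appendix.

## 2. Lower bounds on the convergence rate

Put $\beta=s+d/2$. For a function or finite signed measure $u$ with Fourier transform $\hat u$, let

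$$\|u\|_\gamma^2=\int|\hat u(t)|^2(1+|t|^2)^\gamma\,dt.$$

We extend (1.1) to signed measures by linearity.

**Definition 1.** The family satisfies *Condition L* if there are a cube $I\subset\Theta$ and a mixing distribution $G_*$ with $m_*<\infty$ support points such that

$$\int\frac{f(x,\nu)^2}{f(x,G_*)}\,d\mu(x)\le C\|\nu\|_{-\beta}^2\tag{2.1}$$

for all finite signed measures $\nu$ on $I$. It satisfies *Condition L⁺* if (2.1) holds with $I=\Theta$ and one constant for all $G_*\in\mathscr G_\infty$. In that case we put $m_*=0$.

The components of $G_*$ serve to cover the edges of the support when the densities can vanish.

Our hard submodels place a small pattern of atoms in each of many cubes. For a cube $A$ of side $h$, let $\nu_A$ be the image of $\nu$ under the translation and dilation taking $\Theta$ to $A$. Put $[\nu]^2=\int|\hat\nu(t)|^2|t|^{-2\beta}dt$. A change of variables gives

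$$\|\nu_A\|_{-\beta}\le[\nu_A]=h^s[\nu].\tag{2.2}$$

Let $W_A$ be the supremum in (1.2) restricted to functions that vanish outside the interior of $A$.

**Lemma 1.** *Assume L or L⁺. Let $\Pi$ be a set of $N\ge2$ probability measures on the interior of $\Theta$, with $W_\Theta(P,P')\ge\alpha$ and $[P-P']\le\Gamma$ for distinct members. Let $A_1,\dots,A_K\subset I$ be cubes with disjoint interiors and sides $h_i$. Let $w_i>0$, and let $H$ be a nonnegative measure on $\Theta$ of mass $1-\sum w_i$, with $H\ge G_*/2$ unless L⁺ holds. There is $c_0>0$, depending only on the family, such that if*

$$\Gamma w_ih_i^s\le c_0(n^{-1}\log N)^{1/2}\qquad(1\le i\le K),\tag{2.3}$$

*then every estimator has risk at least $\frac{\alpha}{8}\sum_i w_ih_i$ at one of the distributions $H+\sum_iw_i(P_i)_{A_i}$, $P_i\in\Pi$.*

The basic pair of patterns matches moments, an idea used by Chen (1995) and Heinrich and Kahn (2018). Let $\ell$ be the least integer with $q=2\ell-1>s$. Take equally spaced points $y_0,\dots,y_q$ on a segment in the interior of $\Theta$, and set

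$$P=2^{1-q}\sum_{i\text{ even}}\binom qi\delta_{y_i},\qquad P'=2^{1-q}\sum_{i\text{ odd}}\binom qi\delta_{y_i}.\tag{2.4}$$

Each has $\ell$ atoms, and $W_\Theta(P,P')>0$. Their difference is a finite difference of order $q$, so its Fourier transform is bounded by $C\min(1,|t|^q)$. Since $0<s<q$, we have $[P-P']<\infty$.

Define $m_1=m_*+2$ if $s<1$, $m_1=m_*+3$ if $s=1$, and $m_1=m_*+\ell$ if $s>1$.

**Theorem 1.** *Under L or L⁺, $R_n(m)\ge c\,\rho(m,n)$ for all $n\ge1$ and $m_1\le m\le\infty$.*

**Proof.** Let $\ell'=\ell$ if $s\ne1$ and $\ell'=3$ if $s=1$. Put

$$K=\min\big\{1+\lfloor(m-m_1)/\ell'\rfloor,\ \lfloor n^{d/(2s+2d)}\rfloor\big\}.$$

Then $c\bar m\le K\le\bar m$ and $K^{1+s/d}\le\sqrt n$. The cube $I$ contains $K$ cubes of side $c_1K^{-1/d}$ with disjoint interiors, where $c_1$ is half the side of $I$. Let $w_*=1$ under L⁺ and $w_*=1/2$ otherwise.

We apply Lemma 1 with a common side $h$ and a common weight $w\le w_*/K$. The measure $H$ is $(1-w_*)G_*$ plus an atom of mass $w_*-Kw$, which is needed only when $s<1$. In each case the mixing distributions have at most $m_1+(K-1)\ell'\le m$ atoms. Below, $c_2$ is a sufficiently small constant.

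*Case $s>1$.* Use the pair (2.4), with $w=w_*/K$ and $h=c_2(K/\sqrt n)^{1/s}\le c_1K^{-1/d}$. Then (2.3) holds, and the risk is at least $cKwh\ge c(K^2/n)^{1/(2s)}$.

*Case $s<1$.* Use (2.4), with $h=c_1K^{-1/d}$ and $w=c_2K^{s/d}n^{-1/2}\le w_*/K$. Again (2.3) holds, and the risk is at least $cK^{1-(1-s)/d}n^{-1/2}$.

*Case $s=1$.* Take $w=w_*/K$ and $h=c_1K^{-1/d}$, and put

$$a=\sqrt n/K^{1+1/d}\ge1,\qquad N=2+\lfloor\tfrac12\log_4a\rfloor,\qquad\varepsilon=c_2(\log N)^{1/2}/a.$$

Since $4^N\le16\sqrt a$ and $\log N\le2a$, we have $\varepsilon4^N\le1/2$. With $z$ the centre of $\Theta$ and $e$ a coordinate vector, let $\Pi$ consist of

$$P_i=\delta_z+\varepsilon4^i\big(\delta_{z-4^{-i}e}+\delta_{z+4^{-i}e}-2\delta_z\big),\qquad1\le i\le N.$$

By scaling, $[P_i-\delta_z]=\varepsilon[\delta_{-e}+\delta_e-2\delta_0]\le C\varepsilon$. The tent function of height and radius $4^{-i}/2$ centred at $z+4^{-i}e$ has integral $\varepsilon/2$ under $P_i$ and zero under the other patterns. We may therefore take $\Gamma=C\varepsilon$ and $\alpha=\varepsilon/2$. Then (2.3) holds, and the risk is at least $c\varepsilon Kwh\ge cK(n^{-1}\log N)^{1/2}$. This is at least $c\rho(m,n)$, because $a^2\ge n/\bar m^{2+2/d}$. □

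At $s=1$ all scales are equally hard, and the iterated logarithm is the cost of not knowing which one is present. Gao, Han and Zhang (2020) found a similar effect in isotonic regression.

The same lemma gives a local bound. From now on write

$$\sigma_j=2^{js}n^{-1/2}.$$

**Theorem 2.** *Assume L⁺ and $s>1$. For every $G_0\in\mathscr G_\infty$, $n\ge1$ and $0<\eta\le\Phi_n(G_0)$,*

$$\inf_{\hat G}\ \sup_{W(G,G_0)\le\eta}E_GW(\hat G,G)\ge c\eta.$$

*If $G_0\in\mathscr G_m$, the supremum may be restricted to $G\in\mathscr G_{(\ell+1)m}$.*

**Proof.** Consider the nested partitions of $\Theta$ into dyadic cubes. Call a cube of side $2^{-j}$ *heavy* if its $G_0$-mass is at least $\sigma_j$. The heavy cubes form a finite tree with root $\Theta$. Let $A_1,\dots,A_K$ be its leaves, of levels $j_1,\dots,j_K$, and put $\Lambda=\sum_i2^{-j_i}\sigma_{j_i}$.

We first bound $\Phi_n(G_0)$. The nonheavy children of heavy cubes partition $\Theta$. For each heavy cube, move the mass of its nonheavy children to its centre. This defines a finitely supported $Q$. A heavy cube of level $j$ receives mass at most $C\sigma_j$, so it contributes at most $C2^{-j}\sigma_j$ to each of the two terms in (1.4). Every heavy cube contains a leaf, and $2^{-j}\sigma_j$ increases geometrically because $s>1$. Hence

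$$\Phi_n(G_0)\le C\sum_{\text{heavy cubes}}2^{-j}\sigma_j\le C\Lambda.$$

Now let $\varepsilon=c_2\eta/\Lambda$ with $c_2\le1$ small, so that $\varepsilon\le Cc_2\le1$. Put $h_i=2^{-j_i}$ and $w_i=\varepsilon\sigma_{j_i}$. Obtain $H$ from $G_0$ by removing mass $w_i$ proportionally from each $A_i$. Since $w_ih_i^s=\varepsilon n^{-1/2}$, Lemma 1 applies to the pair (2.4) and gives the lower bound $c\varepsilon\Lambda$, which is of order $\eta$. Every distribution used lies within $\sum w_ih_i=\varepsilon\Lambda\le\eta$ of $G_0$. If $G_0\in\mathscr G_m$, then $K\le m$, which gives the last assertion. □

## 3. Attaining the optimal rate

The following condition takes the place of strong identifiability.

**Definition 2.** The family satisfies *Condition U* if, for every function $\psi$ on $\mathbb R^d$ with $\|\psi\|_\beta<\infty$, there is a statistic $g$ such that

$$E_\theta g(X)=\psi(\theta),\qquad E_\theta g(X)^2\le C\|\psi\|_\beta^2\qquad(\theta\in\Theta).$$

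Here $\psi$ is taken continuous, which is possible because $\beta>d/2$.

We estimate the masses of smooth bumps at all dyadic scales. Fix an integer $r>\beta+1/2$. Let $B$ be the $d$-fold tensor product of the cardinal B-spline of order $r$, and put $B_{jk}(\theta)=B(2^j\theta-k)$ for $j\ge0$ and $k\in\mathbb Z^d$. We use these standard facts (Chui, 1992, Chapter 4). The function $B$ is continuous and nonnegative, has support $[0,r]^d$, and satisfies $\|B\|_\beta<\infty$. Moreover $\sum_kB_{jk}=1$, and

$$B_{j-1,k}=\sum_lc_{l-2k}B_{jl},\qquad c_i\ge0,\qquad\sum_kc_{l-2k}=1,\tag{3.1}$$

where $c_i>0$ exactly for $i\in\{0,\dots,r\}^d$.

The splines that do not vanish on $\Theta$ are indexed by $\mathcal K_j=\{1-r,\dots,2^j-1\}^d$. We call $(j,k)$ with $k\in\mathcal K_j$ a *node*, and $(j-1,\lfloor k/2\rfloor)$ its *parent*. Each node has at most $2^d$ children. Put $a_{jk}(G)=\int B_{jk}\,dG$.

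**Lemma 2.** *Let $G$ and $G'$ be supported on a closed set $S\subset\Theta$. Let $D_{jk}\le4r2^{-j}$ be the diameter of the part of $S$ within distance $2r2^{-j}$ of $2^{-j}k$, with $D_{jk}=0$ if that part is empty. For every $J\ge0$,*

$$W(G,G')\le\sum_{j\le J}\sum_{k\in\mathcal K_j}D_{jk}\,|a_{jk}(G)-a_{jk}(G')|+2r2^{-J}.\tag{3.2}$$

*If $S$ is finite, then $\sum_{j,k}2^jD_{jk}\le C|S|$.*

With $S=\Theta$ this is a spline form of the multiscale bounds of Dereich, Scheutzow and Schottstedt (2013) and Fournier and Guillin (2015). The last assertion is needed only for $s=1$.

If $G\in\mathscr G_m$, only $O(m)$ of the $a_{jk}$ are nonzero at each level. Thresholding all of them at once would cost a logarithmic factor, so we locate them by descending the tree. Tree thresholding has been studied by Autin (2008), among others, and repeated screening with fresh data by Haupt, Castro and Nowak (2011). Here the sample is divided anew for each target level, and this removes the need to know $m$.

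Choose a smooth $\varphi$ with $0\le\varphi\le1$, equal to 1 on $[-r,r]^d$ and supported in $[1-2r,2r-1]^d$. Put $\varphi_{jk}(\theta)=\varphi(2^j\theta-k)$ and $b_{jk}=\int\varphi_{jk}\,dG$. Then $B_{jk}\le\varphi_{jk}$. Also, the function $\varphi$ attached to the parent of $(j,k)$ equals 1 on the support of $\varphi_{jk}$. Consequently

$$a_{jk}\le b_{ik'}\quad\text{for every ancestor }(i,k')\text{ of }(j,k).\tag{3.3}$$

By scaling, $\|B_{jk}\|_\beta$ and $\|\varphi_{jk}\|_\beta$ are at most $C2^{js}$.

Fix a target level $j$ with $n\ge2(j+1)^2$. Take disjoint blocks of observations, numbered $i=0,\dots,j$, of sizes $\lfloor n/\{2(j-i+1)^2\}\rfloor$. These sizes sum to less than $n$. By Condition U, block $i<j$ gives unbiased estimates $Y_{ik}$ of the $b_{ik}$, and block $j$ gives unbiased estimates $Z_k$ of the $a_{jk}$. For a suitable constant $C_1\ge1$, the estimates from block $i$ have variance at most $\tau_i^2$, where

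$$\tau_i=C_1(j-i+1)\sigma_i.$$

Let $\lambda=1+2^{(d+s)/2}$. Say that a node is *reached* if each of its strict ancestors $(i,k')$ has $Y_{ik'}>\lambda\tau_i$. Set $\hat a_{jk}=Z_k$ if $(j,k)$ is reached, and $\hat a_{jk}=0$ otherwise.

The error is governed by

$$T_j(G)=\sum_{k\in\mathcal K_j}\min(b_{jk},\sigma_j).$$

**Lemma 3.** *Assume U. Let $G\in\mathscr G_\infty$, and let $p_{jk}$ be the probability that $(j,k)$ is reached. For $u=1,2$,*

$$E|\hat a_{jk}-a_{jk}|^u\le C\{\sigma_j^u\,p_{jk}+\min(a_{jk},\sigma_j)^u\},\qquad\sigma_j\sum_kp_{jk}\le C\sum_{i\le j}T_i(G).$$

Let $J=\lceil\frac12\log_2n\rceil$. Carry out the construction for each $j\le J$, reusing the same sample, and put

$$\Delta(G)=\sum_{j\le J}2^{-j}\sum_k|a_{jk}(G)-\hat a_{jk}|.$$

In the manner of Deely and Kruse (1968) and Chen (1995), let $\hat G_n$ minimize $\Delta$ over $\mathscr G_\infty$ to within $1/n$. It can be chosen measurably from a countable dense subset. For the finitely many $n$ with $n<2(J+1)^2$, let $\hat G_n$ be arbitrary.

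**Proposition 1.** *Under U, for every $G\in\mathscr G_\infty$ and $n\geq 1$,*

$$E_GW(\hat G_n,G)\le C\sum_{j\ge0}2^{-j}T_j(G).$$

**Proof.** Since $\sum_kb_{0k}\ge1$, we have $T_0\ge n^{-1/2}$. This settles the finitely many exceptional $n$. For the others, Lemma 2 with $S=\Theta$ gives

$$W(\hat G_n,G)\le4r\{\Delta(\hat G_n)+\Delta(G)\}+2r2^{-J}\le8r\Delta(G)+Cn^{-1/2}.$$

By Lemma 3,

$$E\Delta(G)\le C\sum_j2^{-j}\sum_{i\le j}T_i\le2C\sum_i2^{-i}T_i.\qquad\square$$

We will use the following elementary bound. For $s>1$ and $x,y>0$, splitting the sum at $2^{js}=x/y$ gives

$$\sum_{j\ge0}2^{-j}\min(x,y2^{js})\le Cx^{1-1/s}y^{1/s}.\tag{3.4}$$

**Theorem 3.** *Assume U. If $s\ne1$, then for all $n\geq1$ and $1\le m\le\infty$,*

$$\sup_{G\in\mathscr G_m}E_GW(\hat G_n,G)\le C\rho(m,n).$$

*If $s=1$, the same bound holds for an estimator that uses $m$.*

**Proof.** Each point of $\Theta$ lies in the supports of boundedly many $\varphi_{jk}$ at each level. Hence, for $G\in\mathscr G_m$,

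$$T_j\le C\min\{1,(m\wedge2^{jd})\sigma_j\}.\tag{3.5}$$

We may replace $m$ by $\bar m$ here, because $\bar m<m$ and $2^{jd}>\bar m$ imply $\bar m\sigma_j\ge1$.

If $s>1$, apply Proposition 1 and (3.4) with $x=1$ and $y=\bar mn^{-1/2}$. If $s<1$, the risk is at most

$$Cn^{-1/2}\Big\{\sum_{2^{jd}\le\bar m}2^{j(d+s-1)}+\bar m\sum_{2^{jd}>\bar m}2^{-j(1-s)}\Big\}\le C\rho(m,n).$$

If $s=1$ and $m\ge n^{d/(2d+2)}$, the levels with $2^{jd}\le\bar m$ contribute $C\bar mn^{-1/2}$. The other levels contribute $C\bar m^{-1/d}$, which is of the same order.

It remains to treat $s=1$ and $m<n^{d/(2d+2)}$. We use the median device of Nemirovsky and Yudin (1983). Put

$$M=2+\log(n/m^{2+2/d}),\qquad u=\lceil\log_2M\rceil,\qquad J'=\lceil\log_2(\sqrt n/m)\rceil.$$

Split the sample into $2u-1$ groups of size $n'=\lfloor n/(2u-1)\rfloor$. Apart from boundedly many $n$, for which the claim is trivial, $n'\ge2(J'+1)^2$. Compute $\hat a_{jk}$ for $j\le J'$ in each group, and let $\tilde a_{jk}$ be the median of the results.

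For a single group, write $v_{jk}=n'4^{-j}E(\hat a_{jk}-a_{jk})^2$. Lemma 3 and (3.5), with $n'$ in place of $n$, give

$$v_{jk}\le C_2,\qquad\sum_kv_{jk}\le C(m\wedge2^{jd}).$$

The median errs by more than a given amount only if at least $u$ groups do. So, for $x\ge x_0=(8C_2)^{1/2}$, Chebyshev's inequality yields

$$P\{\sqrt{n'}\,2^{-j}|\tilde a_{jk}-a_{jk}|>x\}\le(4v_{jk}/x^2)^u\le8\,v_{jk}\,2^{-u}x^{-2}.$$

Let $t=x_0/\sqrt{n'}$ and

$$\tilde\Delta(G)=\sum_{j\le J'}\sum_k\big(2^{-j}|a_{jk}(G)-\tilde a_{jk}|-t\big)_+.$$

Integrating the tail bound shows that, at the true $G$,

$$E\tilde\Delta(G)\le\frac{C2^{-u}}{\sqrt{n'}}\sum_{j\le J'}(m\wedge2^{jd})\le\frac{C2^{-u}mM}{\sqrt{n'}}\le\frac{Cm}{\sqrt{n'}}.$$

Let $\tilde G$ minimize $\tilde\Delta$ over $\mathscr G_m$ to within $1/n$. Apply Lemma 2 with $S$ the union of the supports of $\tilde G$ and $G$. The numbers $2^jD_{jk}$ are at most $4r$ and sum to at most $Cm$. Therefore

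$$W(\tilde G,G)\le Cmt+4r\{\tilde\Delta(\tilde G)+\tilde\Delta(G)\}+2r2^{-J'}.$$

The expectation of the right side is at most $Cm/\sqrt{n'}\le Cm(n^{-1}\log M)^{1/2}=C\rho(m,n)$. □

Theorems 1 and 3 prove (1.3). If an estimate with at most $m$ components is wanted, projecting onto $\mathscr G_m$ at most doubles the loss.

Some threshold on $m$ is unavoidable in (1.3). For $d=1$, Condition U makes the moments of $G$ estimable at rate $n^{-1/2}$. The moment comparison inequality of Wu and Yang (2020) then gives $R_n(m)=O(n^{-1/(4m-2)})$ for fixed $m$, which is of smaller order than $\rho(m,n)$ when $2m-1<s$.

We turn to the local bound.

**Theorem 4.** *Assume U and $s>1$. For every $G_0\in\mathscr G_\infty$, $n\ge1$ and $\eta\ge\Phi_n(G_0)$,*

$$\sup_{W(G,G_0)\le\eta}E_GW(\hat G_n,G)\le C\,\Phi_n(G_0)^{s/(s+d)}\,\eta^{d/(s+d)}.$$

*In particular, $E_{G_0}W(\hat G_n,G_0)\le C\Phi_n(G_0)$.*

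**Proof.** Let $Q=\sum q_i\delta_{z_i}$ and $\kappa\ge1$. Let $(\theta,z)$ be an optimal coupling of $G$ and $Q$, and let $\xi$ be the distance between $\theta$ and $z$, so that $E\xi=W(G,Q)$.

At level $j$, split $G$ according to the events $\{\xi>\kappa2^{-j}\}$ and $\{z=z_i,\ \xi\le\kappa2^{-j}\}$. The part belonging to $z_i$ has mass at most $q_i$ and meets the supports of at most $C\kappa^d$ of the $\varphi_{jk}$. Since $\min(\cdot,\sigma_j)$ is subadditive,

$$T_j(G)\le CP(\xi>\kappa2^{-j})+C\sum_i\min(q_i,\kappa^d\sigma_j).$$

Proposition 1 and (3.4) now give

$$E_GW(\hat G_n,G)\le C\Big\{\kappa^{-1}W(G,Q)+\kappa^{d/s}n^{-1/(2s)}\sum_iq_i^{1-1/s}\Big\}.$$

Use $W(G,Q)\le\eta+W(G_0,Q)$ and take the infimum over $Q$. The bound becomes $C\{\eta/\kappa+\kappa^{d/s}\Phi_n(G_0)\}$. Finally choose $\kappa=\{\eta/\Phi_n(G_0)\}^{s/(s+d)}$. □

Under U and L⁺ with $s>1$, Theorems 2 and 4 identify $\Phi_n(G_0)$ as the critical radius at $G_0$. In a smaller ball, the data cannot reduce the error by more than a constant factor. In a much larger ball, $\hat G_n$ has error much smaller than the radius.

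Two consequences of Theorem 4 go beyond finite mixtures. If $G$ has countably many atoms and $\sum q_i^{1-1/s}<\infty$, the risk is $O(n^{-1/(2s)})$. If the support of $G$ can be covered by $O(\varepsilon^{-d_0})$ balls of radius $\varepsilon$, the risk is $O(n^{-1/(2s+2d_0)})$.

## 4. Conditions on the kernel

We now verify the conditions for location families $f(x,\theta)=f(x-\theta)$ on $\mathbb R^d$, where $f(\cdot,\nu)=f*\nu$. Zeros of $\hat f$ are allowed.

A measurable set $E\subset\mathbb R^d$ is *thick* if, for some $L,\gamma>0$, it meets every cube of side $L$ in measure at least $\gamma$. We use the Logvinenko–Sereda theorem (see Kovrijkine, 2001). It states that, for a thick $E$ and a bounded set $V$, there is $c>0$ such that $\int_E|\hat u|^2\ge c\int|\hat u|^2$ for all $u\in L_2$ supported in $V$.

**Theorem 5.** *Let $f$ be a bounded density.*

(i) *If $|\hat f(t)|\ge c(1+|t|)^{-\beta}$ on a thick set, then U holds.*

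(ii) *Suppose that $|\hat f(t)|\le C(1+|t|)^{-\beta}$ for all $t$, and that $f_2=(1-\chi)f$ is smooth for some $\chi\in C_c^\infty$. Let $F(x)$ be the largest absolute value of the derivatives of $f_2$ of order at most $r$ on $x-[-1,2]^d$. Let $I\subset\Theta$ be a cube. Let $p\ge0$ be bounded away from zero on $\operatorname{supp}(\chi f)+I$, with $\int F^2/p<\infty$. Then $\int(f*\nu)^2/p\le C\|\nu\|_{-\beta}^2$ for all finite signed measures $\nu$ on $I$.*

**Proof.** (i) Multiply the integrable function with Fourier transform $(1+|t|^2)^{-\beta/2}$ by a nonzero $C_c^\infty$ function with nonnegative Fourier transform. The product $\zeta$ has compact support. Its transform is a convolution of $(1+|t|^2)^{-\beta/2}$ with a nonnegative, rapidly decreasing function. Thus $\hat\zeta(t)$ lies between two positive multiples of $(1+|t|)^{-\beta}$.

For $\nu$ on $\Theta$, apply the Logvinenko–Sereda theorem to $\zeta*\nu$. This gives

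$$\|f*\nu\|_{L_2}^2\ge c\int_E|\hat\zeta\hat\nu|^2\ge c\|\nu\|_{-\beta}^2.$$

Since $|\int\psi\,d\nu|\le C\|\psi\|_\beta\|\nu\|_{-\beta}$, the map $f*\nu\mapsto\int\psi\,d\nu$ is a well-defined linear functional on a subspace of $L_2$, of norm at most $C\|\psi\|_\beta$. Let $g\in L_2$ represent it with the same bound on the norm. Taking $\nu=\delta_\theta$ gives $E_\theta g=\psi(\theta)$, and $E_\theta g^2\le(\sup f)\|g\|_{L_2}^2$.

(ii) The transform of $\chi f$ is also $O((1+|t|)^{-\beta})$. Hence $\|(\chi f)*\nu\|_{L_2}\le C\|\nu\|_{-\beta}$, and $p$ is bounded below on the support of this convolution. Next take a smooth $\chi_0$ equal to 1 on $\Theta$ and supported in $[-1,2]^d$. Then

$$|f_2*\nu(x)|\le C\|\chi_0f_2(x-\cdot)\|_\beta\,\|\nu\|_{-\beta}\le CF(x)\|\nu\|_{-\beta}.$$

Adding the two contributions completes the proof. □

**Corollary.** *The following location families satisfy U and the stated form of L.*

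(a) *The Bessel densities, with $\hat f(t)=(1+|t|^2)^{-\beta/2}$ and $\beta>d$, satisfy L⁺ with $s=\beta-d/2$. The Laplace density is the case $d=1$, $s=3/2$.*

(b) *The gamma density of shape $a\ge1$, for $d=1$, satisfies L with $s=a-1/2$ and $m_*=1$.*

(c) *The density proportional to $(1-|x|^2)^a$ on the open Euclidean unit ball, $a\ge0$, satisfies L with $s=a+1/2$ and $m_*=2d$.*

**Proof.** (a) The density is bounded, positive and smooth away from the origin. At infinity it is of exact order $|x|^{(\beta-d-1)/2}e^{-|x|}$, and its derivatives are of at most this order. Take $\chi=1$ near the origin and $p(x)=\inf_{\theta\in\Theta}f(x-\theta)$. Then $F\le Cp$, and $p\le f(\cdot,G)$ for every $G$.

(b) Here $|\hat f(t)|=(1+t^2)^{-a/2}$. Take $G_*=\delta_0$, $p=f$, $I=[1/2,1]$ and $\chi=1$ on $[0,3]$. Then $F$ vanishes for $x\le2$, and $F\le Cp$ elsewhere.

(c) The transform is a multiple of $|t|^{-a-d/2}J_{a+d/2}(|t|)$, where $J_{a+d/2}$ is the Bessel function. Its cosine asymptotics give both Fourier bounds with $\beta=a+(d+1)/2$. Take $\chi=1$ on the ball, so that $F=0$. Let $G_*$ be uniform on the $2d$ points $z\pm e_i/(2d)$, where $z$ is the centre of $\Theta$ and the $e_i$ are the coordinate vectors. The open unit balls around these points cover the closed unit ball around $z$. So $p=f(\cdot,G_*)$ is bounded below on a neighbourhood of that ball, and a small cube $I$ around $z$ will do. □

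For $d=1$, uniform and shifted exponential mixtures have $s=1/2$. Their rate is therefore $\min\{(m/n)^{1/2},n^{-1/3}\}$, for $m\ge4$ and $m\ge3$ respectively.

The Bessel densities with $d=1$ and $s>3/2$ satisfy the hypotheses of Theorem 2 of Chen (1995). For fixed $m\ge m_1$, their rate is faster than $n^{-1/4}$ if $s<2$ and slower if $s>2$. At $s=2$ it is $\min\{(m^2/n)^{1/4},n^{-1/6}\}$ for every $m\ge2$. For this kernel Chen's exponent is correct for each fixed $m\geq 2$, and the constant grows like $\sqrt m$.

## APPENDIX

**Proof of Lemma 1.** Suppose $\psi_i$ is 1-Lipschitz and vanishes outside the interior of $A_i$, for each $i$. Then $\sum_i\psi_i$ is 1-Lipschitz, as one sees by following a segment across the boundaries of the cubes. Hence $W\ge\sum_iW_{A_i}$.

Choose the patterns $P_i$ independently and uniformly from $\Pi$. Fix $i$ and condition on the other patterns. The $N$ remaining distributions are separated by at least $\alpha w_ih_i$ in the pseudometric $W_{A_i}$.

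The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence. By (2.1), (2.2) and the assumption on $H$, the divergence between any two of the corresponding $n$-sample laws is at most $Cn\Gamma^2w_i^2h_i^{2s}$. For small $c_0$ this is at most $(\log N)/16$.

Every test among the $N$ laws then has average error probability at least $1/4$. This follows from Fano's inequality if $N\ge3$ and from Pinsker's inequality if $N=2$ (Tsybakov, 2009, Chapter 2). Apply this to the test that selects the candidate nearest to $\hat G$ in $W_{A_i}$. The average of $E\,W_{A_i}(\hat G,G)$ is thus at least $\alpha w_ih_i/8$. Now sum over $i$. □

**Proof of Lemma 2.** Let $\psi$ be 1-Lipschitz. Subtracting a constant, we may assume that it vanishes at a point of $S$. For each $j\geq0$ and $k\in\mathbb Z^d$ choose $y_{jk}\in S$, lying in the support of $B_{jk}$ if that support meets $S$. Put $\psi_j=\sum_k\psi(y_{jk})B_{jk}$.

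On $S$ we have $|\psi-\psi_J|\le r2^{-J}$. The coefficients of $\psi_0$ are bounded by $\operatorname{diam}S$, which equals $D_{0k}$ for $k\in\mathcal K_0$. By (3.1),

$$\psi_j-\psi_{j-1}=\sum_lB_{jl}\sum_kc_{l-2k}\{\psi(y_{jl})-\psi(y_{j-1,k})\}.$$

Only those $l$ for which the support of $B_{jl}$ meets $S$ matter. For such an $l$, and $c_{l-2k}>0$, the support of $B_{j-1,k}$ contains that of $B_{jl}$. Both $y_{jl}$ and $y_{j-1,k}$ are then points of $S$ within $2r2^{-j}$ of $2^{-j}l$. So the coefficient of $B_{jl}$ is at most $D_{jl}$ in absolute value. Integrating the telescoping sum against $G-G'$ proves (3.2).

Now let $S$ be finite, and order it by the farthest-point rule of Gonzalez (1985). Thus $z_1$ is arbitrary, and $z_i$ maximizes the distance $\gamma_i$ to $\{z_1,\dots,z_{i-1}\}$. With $\gamma_1=\infty$, the $\gamma_i$ are nonincreasing. For any $\varepsilon>0$, every point of $S$ lies within $\varepsilon$ of some $z_i$ with $\gamma_i>\varepsilon$.

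Consider a node with $D=D_{jk}>0$, and two points realizing this diameter. They lie within $D/3$ of two points of $\{z_i:\gamma_i>D/3\}$, which must be distinct and at most $5D/3$ apart. Assign the node to the later of these two points, say $z_i$. Then $i\ge2$, and

$$2^jD\le3\cdot2^j\gamma_i,\qquad2^j\gamma_i\le7r.$$

Moreover, $z_i$ lies within $4r2^{-j}$ of $2^{-j}k$. A given $z_i$ therefore receives at most $(8r+1)^d$ nodes from each level. The sum of $2^jD_{jk}$ over its nodes is at most

$$3(8r+1)^d\sum_{j:\,2^j\gamma_i\le7r}2^j\gamma_i\le C.$$

Summing over $i$ finishes the proof. □

**Proof of Lemma 3.** Whether $(j,k)$ is reached is decided by blocks $0,\dots,j-1$, and so is independent of $Z_k$. Write $a=a_{jk}$. For $u=1,2$,

$$E|\hat a_{jk}-a|^u\le\tau_j^u\,p_{jk}+a^u(1-p_{jk}).\tag{A.1}$$

Since $s>0$, we have $\sum_{i\le j}\tau_i^2\le C_3^2\sigma_j^2$ for a constant $C_3$.

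Suppose that $a\ge2\lambda C_3\sigma_j$. By (3.3), each ancestor $(i,k')$ has $b_{ik'}\ge a\ge2\lambda\tau_i$. Chebyshev's inequality shows that $Y_{ik'}\le\lambda\tau_i$ with probability at most $4\tau_i^2/a^2$. Summing over the ancestors gives $1-p_{jk}\le C\sigma_j^2/a^2$. For smaller $a$, use $1-p_{jk}\le1$. In both cases the last term of (A.1) is at most $C\min(a,\sigma_j)^u$. This proves the first assertion.

Let $N_i$ be the expected number of nodes reached at level $i$, so that $N_0=r^d$ and $N_j=\sum_kp_{jk}$. Because $\tau_i\ge\sigma_i$, at most $T_i/\sigma_i$ nodes at level $i$ have $b_{ik}>\tau_i$. Any other node has $Y_{ik}>\lambda\tau_i$ with probability at most $(\lambda-1)^{-2}=2^{-d-s}$, independently of whether it is reached. Each node has at most $2^d$ children, so

$$N_{i+1}\le2^dT_i/\sigma_i+2^{-s}N_i\qquad(i<j).$$

Multiplying by $\sigma_{i+1}=2^s\sigma_i$ and summing over $i$, we obtain

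$$\sigma_jN_j\le r^d\sigma_0+2^{d+s}\sum_{i<j}T_i.$$

Since $\sigma_0\le T_0$, the second assertion follows. □

## REFERENCES

AUTIN, F. (2008). On the performances of a new thresholding procedure using tree structure. *Electron. J. Stat.* **2** 412–431.

CHEN, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** 221–233.

CHUI, C. K. (1992). *An Introduction to Wavelets.* Academic Press, Boston.

DEDECKER, J., FISCHER, A. and MICHEL, B. (2015). Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. *Electron. J. Stat.* **9** 234–265.

DEELY, J. J. and KRUSE, R. L. (1968). Construction of sequences estimating the mixing distribution. *Ann. Math. Statist.* **39** 286–288.

DEREICH, S., SCHEUTZOW, M. and SCHOTTSTEDT, R. (2013). Constructive quantization: approximation by empirical measures. *Ann. Inst. Henri Poincaré Probab. Stat.* **49** 1183–1203.

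DOSS, N., WU, Y., YANG, P. and ZHOU, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51** 62–95.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

FOURNIER, N. and GUILLIN, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* **162** 707–738.

GAO, C., HAN, F. and ZHANG, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* **48** 629–654.

GONZALEZ, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* **38** 293–306.

HAUPT, J., CASTRO, R. M. and NOWAK, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* **57** 6222–6235.

HEINRICH, P. and KAHN, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

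KOVRIJKINE, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* **129** 3037–3047.

NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

NGUYEN, H., LE, D., RINALDO, A. and HO, N. (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

NGUYEN, X. and WEI, Y. (2026). Optimal transport based theory for latent structured models. arXiv:2601.11465.

ROUSSEAU, J. and SCRICCIOLO, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.* **52** 1691–1715.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

WEI, Y., NGUYEN, X. and MUKHERJEE, S. (2023). Minimum Φ-distance estimators for finite mixing measures. arXiv:2304.10052.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

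ZHANG, Y. and VOLGUSHEV, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
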